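# From Smoothing to Amplification: A Sharp Maximum-Norm Theory of Hypergraph Neural Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incidence-level hypergraph diffusion, the propagation rule of Hypergraph Neural Reaction–Diffusion (HNRD), always dissipates energy. This paper asks what it can do to a single node. On a graph, attention diffusion keeps each normalized feature within its initial range. On a hypergraph it can amplify a feature by a power of the number of nodes, and we determine that power. An inequality on one hyperedge defines a critical exponent $p>2$, which depends only on the hyperedge size and on the ratio between its attention coefficients. For the regularized softmax attention of HNRD on regular uniform hypergraphs with $n$ nodes, the worst amplification is $\Theta(n^{1/p})$. The maximum principle survives exactly when the regularization constant $\varepsilon$ reaches an explicit threshold. For triples and degree $\Delta$, the exponent is $\frac12-\big(\frac{3\sqrt2}{4\log(1+\sqrt2)}+o(1)\big)\sqrt{\varepsilon/\Delta}$ as $\varepsilon\to0$. Training is not needed for the effect. With uniform attention on unweighted hypergraphs of bounded degree, unequal degrees produce every exponent below the corresponding critical one, at logarithmic depth. The reaction term does not prevent this.

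## I. Introduction

Diffusion models for graph learning [3] are stable in two ways. They dissipate energy, and they obey a maximum principle, so a small perturbation of a linear flow stays small at every node. The second property is the relevant one when predictions are read off individual nodes.

Zhou et al. [2] extended neural diffusion to hypergraphs by attaching one learnable coefficient to each node–hyperedge incidence. HNRD [1] builds on this equation. Its analysis shows that diffusion contracts the transverse energy, and that a reaction term can hold this energy at a positive level. All of these estimates use the Frobenius norm. At one node, they allow a feature to grow by a factor of order $\sqrt n$.

The incidence-level operator has a property with no counterpart on graphs. When one member of a hyperedge has a much larger coefficient than two others, those two repel each other. The energy still decreases, but the larger of their values can increase. This leads to our question: *can these local increases accumulate, and by how much?*

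They accumulate as far as a single conservation-type obstruction permits. Let $p$ be the largest exponent for which every admissible hyperedge dissipates the $\ell^p$ norm. Amplification is then at most of order $n^{1/p}$. To attain this bound, we take a configuration on which the dissipation vanishes and superpose its dilations. The result is a linear equation with the unbounded solution $\operatorname{sgn}(y)|y|^{-1/p}$, which we discretize into a hypergraph.

The contributions are as follows.

- We identify the critical exponent, decide when it is finite, and find its asymptotics with the sharp constant (Lemma 1). It bounds the amplification for every attention mechanism (Theorem 2).
- For the attention architecture of [1], we determine the worst amplification up to a constant factor, for every hyperedge size $r\ge3$, every degree $\Delta\ge2$ and every $\varepsilon$ (Theorem 3).
- We show that the same critical exponent governs uniform attention on unweighted hypergraphs, with the degree ratio in place of the attention ratio (Theorem 4). The amplification persists under HNRD (Corollary 5).

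## II. Related Work

### A. Neural Diffusion on Graphs and Hypergraphs

GRAND [3] and the oversmoothing theory for graph attention [4] rest on nonnegative averaging coefficients. The same holds for the hypergraph Laplacian of [5], which uses one coefficient per hyperedge.

The closest works are [1] and [2]. The latter lists a discrete maximum principle among the guarantees of incidence-level diffusion. In the usual sense, that the range of a normalized feature cannot expand, this principle needs a restriction on the coefficients. Section VI gives a counterexample with 19 nodes. To our knowledge, no bound on the size of the failure was known beyond the $O(\sqrt n)$ that follows from energy decay.

### B. Maximum Principles and $L^p$ Estimates

Sign conditions for discrete maximum principles are classical in finite element theory [6]. They underlie the discrete regularity theory of [7], and sharp contrast conditions for meshes appear in [8]. The threshold in Lemma 1(ii) is an elementary condition of this kind. Our main results concern what happens beyond it.

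Two ideas come from elliptic theory. Testing against $|x|^{p-2}x$ to find the range of $L^p$ contractivity is the method of $L^p$-dissipativity [9] and $p$-ellipticity [10]. Homogeneous singular solutions were used by De Giorgi [11] to disprove regularity for systems, and by Davies [12] to limit the $L^p$ boundedness of semigroups. Here we build such a solution from the extremizer of the dissipation inequality itself, which makes the upper and lower bounds match.

## III. Preliminaries

Let $(\mathcal V,\mathcal E,\omega)$ be a hypergraph with $n$ nodes and positive hyperedge weights. As in [1], the degree $d_v$ is the number of hyperedges containing $v$. Put $\mathbf D=\operatorname{diag}(d_v)$ and $N=\sum_v d_v$. For $x\in\mathbb R^r$, let $\bar x$ be its mean and $Px=x-\bar x\mathbf 1$. The letters $c,C$ denote positive constants that do not depend on the size of the hypergraph.

### A. Hypergraph Neural Diffusion

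The diffusion equation of [1], [2] is

$$\dot{\mathbf X}=-\mathbf G^\top\mathbf A_\theta(\mathbf X)\mathbf G\mathbf X,\qquad \mathbf X\in\mathbb R^{n\times d}. \tag{1}$$

On the hyperedge $e$, the vector $\mathbf Gx$ equals $\sqrt{\omega_e}\,P(\mathbf D^{-1/2}x)|_e$. The matrix $\mathbf A_\theta$ is diagonal, with entries

$$a_{e,v}=(1-\varepsilon)\operatorname*{softmax}_{e\ni v}\Big(\sigma\big(\mathrm{MLP}_\theta(\mathbf X_v\|\mathbf X_e)\big)\Big)+\frac{\varepsilon}{d_v}. \tag{2}$$

Here $0<\varepsilon<1$, $\sigma$ is a LeakyReLU, and we take $\mathbf X_e$ to be the mean over $e$. A constant MLP gives the *uniform attention* $a_{e,v}=1/d_v$.

A *channel* is a column $f$ of $\mathbf D^{-1/2}\mathbf X$. Write $L_a=P\operatorname{diag}(a)P$ and $a_e=(a_{e,v})_{v\in e}$. Every channel satisfies $\dot f=-Bf$, where

$$\sum_v d_v(Bf)_v\varphi_v=\sum_e\omega_e\langle L_{a_e}f|_e,\varphi|_e\rangle\quad\text{for all }\varphi. \tag{3}$$

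The operator $B$ depends on time through the attention. It is self-adjoint and positive semidefinite in $\ell^2(d_v)$.

### B. Contrast and Overshoot

**Definition 1.** The *contrast* of a hyperedge $e$ is $\max_{u,v\in e}a_{e,u}/a_{e,v}$. The *overshoot* of a channel with $f(0)\neq0$ is $\sup_{t\ge0}\|f(t)\|_\infty/\|f(0)\|_\infty$.

A maximum principle makes the overshoot equal to $1$. On a regular hypergraph, the normalization by $\mathbf D^{-1/2}$ does not affect it.

## IV. The Critical Exponent of a Hyperedge

For $p\ge2$, let $\psi_p(s)=|s|^{p-2}s$, applied to vectors coordinatewise. The $\ell^p$ dissipation of one hyperedge is

$$Q_p(x,a)=\langle L_ax,\psi_p(x)\rangle=\sum_{j=1}^r a_j\,(Px)_j\,(P\psi_p(x))_j .$$

**Definition 2.** For $\kappa\ge1$, the *critical exponent* is

$$p_r(\kappa)=\sup\{p\ge2:\ Q_p\ge0\text{ on }\mathbb R^r\times[1,\kappa]^r\}.$$

For pairs, $p_2(\kappa)=\infty$ for every $\kappa$. Larger hyperedges behave differently.

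**Lemma 1.** *Let $r\ge3$.*

*(i) For $2\le p<\infty$, we have $Q_p\ge0$ on $\mathbb R^r\times[1,\kappa]^r$ if and only if $p\le p_r(\kappa)$.*

*(ii) $p_r(\kappa)=\infty$ if and only if $\kappa\le 2(r-1)/(r-2)$.*

*(iii) Always $p_r(\kappa)>2$. As $\kappa\to\infty$, we have $p_r(\kappa)=2+(\Gamma_r+o(1))\kappa^{-1/2}$, where $h(s)=s\log|s|$ and*

$$\Gamma_r^2=\min_x\frac{4\|Px\|_2^2}{\sum_{j:\,x_j=\bar x}(Ph(x))_j^2}\in(0,\infty).$$

*The minimum is over $x$ with nonzero denominator. In particular, $\Gamma_3=3\sqrt2/\log(1+\sqrt2)$.*

*(iv) If $p=p_r(\kappa)<\infty$, then $Q_p(x,a)=0$ for some $a\in[1,\kappa]^r$ and some $x$ whose coordinates do not all have the same absolute value.*

Appendix A proves the lemma. Part (i) passes from one hyperedge to the whole hypergraph, however the attention depends on the features.

**Theorem 2.** *Suppose that each hyperedge $e$ has contrast at most $\kappa_e$ at all times, and let $p=\min_e p_{|e|}(\kappa_e)$. If $p<\infty$, then $\sum_v d_v|f_v(t)|^p$ is nonincreasing for every channel, and*

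$$\|f(t)\|_\infty\le (N/d_{\min})^{1/p}\,\|f(0)\|_\infty .$$

*If $p=\infty$, then $\min f(0)\le f_v(t)\le\max f(0)$ for all $v$ and $t\ge 0$.*

The short proof is in Appendix B. Since $p>2$, the bound improves on the energy estimate by a power of $N$. The next section shows that this power cannot be improved.

## V. Sharp Amplification

### A. Learned Attention

Fix $r\ge3$, $\Delta\ge2$, $\varepsilon\in(0,1)$ and an embedding dimension $d\ge4$. Let $\Omega(n)$ be the supremum of the overshoot under (1)–(2). It is taken over connected weighted $r$-uniform $\Delta$-regular hypergraphs with at most $n$ nodes, over initial features, and over MLPs of any width.

**Theorem 3.** *Put $\kappa=1+\Delta(1-\varepsilon)/\varepsilon$ and $p=p_r(\kappa)$. If*

$$\varepsilon\ge\frac{\Delta(r-2)}{\Delta(r-2)+r},$$

*then the maximum principle holds and $\Omega(n)=1$. Otherwise $2<p<\infty$, and for all large $n$,*

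$$c\,n^{1/p}\le\Omega(n)\le n^{1/p},$$

*where $c=c(r,\Delta,\varepsilon)>0$.*

Appendix C contains the proof. The threshold is at least $2/5$, so a small $\varepsilon$ always falls in the second case. By Lemma 1(iii),

$$\frac1p=\frac12-\Big(\frac{\Gamma_r}{4}+o(1)\Big)\sqrt{\frac{\varepsilon}{\Delta}}\qquad(\varepsilon\to0).$$

In [1], the constant $\varepsilon$ serves to keep the attention positive. Theorem 3 shows that it also sets the power of $n$ by which a node can be amplified.

The theorem settles the intermediate norms too. For $s>p$, the worst growth of the $\ell^s$ norm is $\Theta(n^{1/p-1/s})$. The upper bound follows from $\|f(t)\|_s\le\|f(t)\|_p\le\|f(0)\|_p$ and Hölder's inequality. The lower bound follows from $\|f\|_\infty\le\|f\|_s\le n^{1/s}\|f\|_\infty$. Hence, for $s\geq 2$, the flow is bounded on $\ell^s$ uniformly in $n$ only when it is already a contraction there.

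### B. Uniform Attention

The examples for Theorem 3 use very unequal weights and a specially chosen MLP. Neither is needed to approach the critical exponent. Under uniform attention, the contrast of a hyperedge is the ratio of its largest degree to its smallest. If $d_{\max}\le\kappa d_{\min}$, Theorem 2 therefore bounds the overshoot by $(\kappa n)^{1/p_r(\kappa)}$.

**Theorem 4.** *Let $r\ge3$, $\kappa>2(r-1)/(r-2)$ and $p_r(\kappa)<q<\infty$. There are arbitrarily large connected unweighted $r$-uniform hypergraphs with $d_{\max}\le C$ and $d_{\max}\le\kappa d_{\min}$ on which, under uniform attention, some nonzero channel satisfies*

$$\|f(t)\|_\infty\ge c\,n^{1/q}\|f(0)\|_\infty\quad\text{for some }t\le C\log n.$$

*For each fixed step size $0<h<1$, the same amplification occurs within $C\log n$ forward-Euler layers $f\mapsto f-hBf$.*

The construction is given in Appendix D. Because this flow is linear, the theorem is also a sensitivity statement. A perturbation of size $\delta$ at each node can change one output by $c\,n^{1/q}\delta$.

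### C. The Reaction Term

Let $\mathbf Z$ be the component of $\mathbf X$ orthogonal to the null mode $\mathbf D^{1/2}\mathbf 1$. HNRD adds to (1) the term

$$\big[R_\theta+\tanh(\tau-\|\mathbf Z\|_F^2)\big]\mathbf Z,\qquad R_\theta=\frac{\langle\mathbf G\mathbf Z,\mathbf A_\theta\mathbf G\mathbf Z\rangle_F}{\|\mathbf Z\|_F^2},$$

with $\tau>0$. Let $\gamma(t)$ be the exponential of the integral of the bracket over $[0,t]$, and let $z$ be a column of $\mathbf D^{-1/2}\mathbf Z$.

**Corollary 5.** *Along every HNRD trajectory, Theorem 2 applies to $z/\gamma$. On the large hypergraphs of Theorem 4, with uniform attention, there is a trajectory with $\|\mathbf Z(t)\|_F^2\equiv\tau$ and*

$$\|z(t)\|_\infty\ge c\,n^{1/q}\|z(0)\|_\infty\quad\text{for some }t\le C\log n.$$

This is proved in Appendix E. The transverse energy can thus stay exactly at its target while one node is amplified by a power of $n$.

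## VI. Examples

We report no experiments. The following two examples can be checked by hand.

**Failure of the maximum principle.** Start with the triple $\{1,2,3\}$. Attach four further triples to node $1$ and four to node $2$, using new nodes each time. Take unit weights and uniform attention, so that the central triple has $a=(\frac15,\frac15,1)$. Let $f_2=0$, and let $f=1$ on the other 18 nodes. Then $\dot f_1=(L_a)_{12}/5=1/225>0$, so the maximum increases.

**An explicit exponent.** For $x=(2,1,-1)$, we have $9Q_4(x,a)=64a_1-5a_2+55a_3$. This is negative at $a=(1,24,1)$, so $p_3(24)<4$. A degree ratio of $24$ therefore allows amplification $c\,n^{1/4}$ under uniform attention. The same amplification is possible for learned attention on 3-regular hypergraphs of triples with $\varepsilon=0.1$, where $\kappa=28$.

## VII. Conclusion

The worst node-wise behavior of incidence-level diffusion is determined by an inequality on a single hyperedge. Contrast at most $2(r-1)/(r-2)$ gives a maximum principle. Above that value, amplification of order $n^{1/p_r(\kappa)}$ occurs and nothing larger does. Limiting the contrast within hyperedges is therefore a direct way to control it.

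The lower bounds are worst-case constructions and make no claim about benchmark data. For unweighted hypergraphs we obtain every exponent below $1/p_r(\kappa)$, with a degree bound that depends on the exponent. Whether the endpoint is attained in that class remains open.

## Appendix A. Proof of Lemma 1

**(i)** Along $\dot x=-L_ax$, we have $\frac{d}{dt}\|x\|_p^p=-pQ_p(x,a)$. Hence $Q_p(\cdot,a)\ge0$ exactly when $e^{-tL_a}$ is a contraction on $\ell^p$ for all $t\ge0$. This holds for $p=2$. By the Riesz–Thorin theorem, a contraction on $\ell^2$ and on $\ell^p$ is a contraction on every intermediate space. The admissible exponents therefore form an interval, which is closed by continuity.

**(ii)** The rows of $L_a$ sum to zero, and

$$(L_a)_{ij}=(\bar a-a_i-a_j)/r\qquad(i\ne j).$$

On $[1,\kappa]^r$, this entry is largest when $a_i=a_j=1$ and all other coordinates equal $\kappa$. The largest value is nonpositive exactly when $\kappa\le2(r-1)/(r-2)$. In that case,

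$$Q_p(x,a)=-\sum_{i<j}(L_a)_{ij}(x_i-x_j)\big(\psi_p(x_i)-\psi_p(x_j)\big)\ge0$$

for every $p$.

Otherwise, choose $a$ with $(L_a)_{ij}>0$. Start from $x_j=0$, with all other coordinates equal to $1$. Then $\dot x_i=(L_a)_{ij}>0$. For small $t$, the matrix $e^{-tL_a}$ is not a contraction on $\ell^\infty$, and hence not on $\ell^p$ for large $p$.

**(iii)** Write $p=2+\delta$ and $h_\delta(s)=s(|s|^\delta-1)/\delta$. As $\delta\to0$, we have $h_\delta\to h$ uniformly on bounded sets. Put

$$y=Px,\qquad \zeta=Ph_\delta(x),\qquad W_j=y_j(y_j+\delta\zeta_j).$$

Then $Q_p=\sum_j a_jW_j$. So $Q_p\ge0$ on $\mathbb R^r\times[1,\kappa]^r$ exactly when

$$\kappa\le\mathcal K(\delta):=\inf_x\frac{\sum_j(W_j)_+}{\sum_j(W_j)_-},$$

where $x$ ranges over vectors with nonzero denominator. By (i), it suffices to prove $\delta^2\mathcal K(\delta)\to\Gamma_r^2\in(0,\infty)$. Let $\Phi(x)$ be the quotient in the definition of $\Gamma_r^2$. It is finite at $x=(2,0,1,\dots,1)$.

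For the upper limit, fix $x$ with $\Phi(x)<\infty$ and put $\zeta^0=Ph(x)$. Add $-\delta\zeta_j^0/2$ to each coordinate with $x_j=\bar x$, and adjust one other coordinate to preserve the mean. At these indices, $W_j=-\delta^2(\zeta^0_j)^2/4+o(\delta^2)$. Also $\sum_j(W_j)_+\to\|Px\|_2^2$. Hence $\limsup\delta^2\mathcal K(\delta)\le\Phi(x)$.

For the lower limit, take near-minimizers along a sequence $\delta\to0$ that realizes it. Scale them to $\|x\|_\infty=1$, and pass to a limit $x^0$.

Suppose first that $x^0$ is constant. Taylor expansion near $\pm1$ gives $\zeta=h_\delta'(\bar x)y+O(\|y\|_2^2)$. Thus $\sum_j(W_j)_-\le C\delta^2\|y\|_2^4$, while $\sum_j(W_j)_+\ge\|y\|_2^2/2$. This forces $\delta^2\mathcal K(\delta)\to\infty$, contradicting the upper limit.

So $x^0$ is nonconstant. We have $(W_j)_-\le\delta^2\zeta_j^2/4$, and $(W_j)_-$ eventually vanishes unless $x_j^0=\overline{x^0}$. Therefore $\liminf\delta^2\mathcal K(\delta)\ge\Phi(x^0)>0$. Combining the two limits proves convergence, and shows that $x^0$ minimizes $\Phi$.

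For $r=3$, the function $\Phi$ is invariant under scaling and permutation, so we may take $x=(\mu+1,\mu,\mu-1)$. Then $\Phi(x)=72/H(\mu)^2$, where

$$H(\mu)=h(\mu+1)+h(\mu-1)-2h(\mu).$$

The function $H$ is odd and vanishes at infinity. Its derivative is $\log|\mu^2-1|-2\log|\mu|$. So $|H|$ is largest at $\mu^2=1/2$, where it equals $2\log(1+\sqrt2)$. This gives the stated value of $\Gamma_3$.

**(iv)** Take $p_k\downarrow p$ and $(x^k,a^k)$ with $Q_{p_k}(x^k,a^k)<0$ and $\|x^k\|_\infty=1$. Any limit point $(x,a)$ has $Q_p(x,a)=0$.

If $x$ were constant, Taylor expansion along the subsequence would give $Q_{p_k}\ge c\|Px^k\|_2^2-C\|Px^k\|_2^3\ge0$ for large $k$. If $x$ were nonconstant with all $|x_j|=1$, then $\psi_p(x)=x$ and $Q_p(x,a)>0$. Both are impossible. ∎

## Appendix B. Proof of Theorem 2

By (3), for every finite $s\in[2,p]$,

$$\frac{d}{dt}\sum_v d_v|f_v|^s=-s\sum_e\omega_eQ_s(f|_e,a_e).$$

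Each $Q_s$ is linear in $a_e$, so it is nonnegative by Lemma 1(i). If $p<\infty$, it follows that $d_{\min}\|f(t)\|_\infty^p\le N\|f(0)\|_\infty^p$.

If $p=\infty$, apply the inequality to $f-b$, where $b$ is the midpoint of the range of $f(0)$, and let $s\to\infty$. ∎

## Appendix C. Proof of Theorem 3

The coefficients (2) lie between $\varepsilon/\Delta$ and $1-\varepsilon+\varepsilon/\Delta=\kappa\varepsilon/\Delta$. Also $N/d_{\min}$ equals the number of nodes. Theorem 2 and Lemma 1(ii) give the first case and the upper bound. It remains to prove the lower bound when $p<\infty$.

**Step 1: a singular solution.** Take $(x,a)$ from Lemma 1(iv), scaled so that $\|x\|_\infty=1$, and write $L=L_a$. Put

$$c_j=\operatorname{sgn}(x_j)|x_j|^{-p}\quad\text{if }x_j\ne0,\qquad c_j=\infty\quad\text{if }x_j=0.$$

Thus $|c_j|\ge1$. Functions on $\mathbb R$ are given the value $0$ at $\infty$. Define

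$$f[s]=(f(c_1s),\dots,f(c_rs)),\qquad b(f,\varphi)=\int_{\mathbb R}\langle Lf[s],\varphi[s]\rangle\,ds.$$

Throughout Steps 1 and 2, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. Since $\|f(c_j\,\cdot)\|=|x_j|^{p/2}\|f\|$, the form $b$ is bounded.

It is also coercive. Choose $i,j$ with $|x_i|\ne|x_j|$. From $\langle L\xi,\xi\rangle\ge\frac12(\xi_i-\xi_j)^2$ and the triangle inequality,

$$b(f,f)\ge\tfrac12\big(|x_i|^{p/2}-|x_j|^{p/2}\big)^2\|f\|^2. \tag{4}$$

Let $U(y)=\operatorname{sgn}(y)|y|^{-1/p}$. It is locally square integrable because $p>2$, and $U[s]=U(s)x$. For compactly supported $\varphi\in L^2$, the substitution $y=c_js$ in the $j$th term gives

$$b(U,\varphi)=\sum_j(Lx)_j\psi_p(x_j)\int U\varphi=Q_p(x,a)\int U\varphi=0. \tag{5}$$

**Step 2: a finite network.** Fix an integer $M\ge2$ with $|c_j|\le M^2$ for all finite $c_j$, and let $K$ be large. Use the cells

$$I_k=((k-1)^2,k^2],\qquad I_{-k}=-I_k\qquad(1\le k\le MK),$$

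together with $I_0=\{\infty\}$. Call $I_k$ *inner* if $1\le|k|\le K$, and *outer* if $|k|>K$. We identify functions on cells with step functions, extended by zero.

Cut $[-K^2,K^2]$ at $0$ and at the points $\pm k^2/c_j$. Each resulting interval $\pi$ determines an $r$-tuple of cells, namely those containing $c_1s,\dots,c_rs$ for $s$ in its interior. Call a position in one of these tuples a *slot*.

In the variable $\sqrt{|s|}$, the cuts form at most $r$ arithmetic progressions, with differences in $[1/M,1]$. So there are $O(K)$ tuples, and each cell other than $I_0$ fills $O(1)$ slots.

Let $b_K$ be the form $b$ with the integral restricted to $[-K^2,K^2]$. For functions on cells,

$$b_K(f,\varphi)=\sum_\pi|\pi|\,\langle Lf_\pi,\varphi_\pi\rangle,$$

where $f_\pi$ lists the values on the tuple. We use this formula also when the value on $I_0$ is nonzero.

Give the cells masses $m_k=m_{-k}$, of order $1$ on inner cells and of order $K$ on all others. Step 3 fixes their values. Write $\langle f,\varphi\rangle_m=\sum_km_kf_k\varphi_k$, and define $\widehat B$ by $\langle\widehat Bf,\varphi\rangle_m=b_K(f,\varphi)$. The symmetry $s\mapsto-s$ shows that $\widehat B$ preserves odd functions. These vanish on $I_0$.

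Let $\bar U$ be the function of cell averages of $U$. Then $|\bar U_k|\le C|k|^{-2/p}$. For $k\ge2$, the oscillation of $U$ on $I_k$ is $O(k^{-1-2/p})$. Hence, on the union of the cells,

$$\|\bar U-U\|^2\le C+C\sum_{k\ge2}k^{-1-4/p}\le C. \tag{6}$$

Define $g=(I+\widehat B)\bar U$ on outer cells, and $g=0$ elsewhere. If $c_js$ lies in a given outer cell, then $|s|\ge K^2/M^2$, so $\bar U[s]=O(K^{-2/p})$. These $s$ form a set of measure $O(K)$, and the cell has mass of order $K$. Therefore

$$\|g\|_\infty\le CK^{-2/p}. \tag{7}$$

Put $f=(I+\widehat B)^{-1}g$ and $w=f-\bar U$. Both are odd. Let $w'$ agree with $w$ on inner cells and vanish elsewhere. The function $(I+\widehat B)w$ equals $-(I+\widehat B)\bar U$ on inner cells and is zero elsewhere. Pairing it with $w$ gives

$$\langle w,w\rangle_m+b_K(w,w)=-\langle\bar U,w'\rangle_m-b_K(\bar U,w'). \tag{8}$$

We bound the right side first. Since $w'[s]=0$ for $|s|>K^2$, equation (5) gives $b_K(U,w')=0$. By (6),

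$$|b_K(\bar U,w')|=|b_K(\bar U-U,w')|\le C\|w\|.$$

Since $|I_k|=2|k|-1$, Cauchy–Schwarz gives

$$|\langle\bar U,w'\rangle_m|\le C\Big(\sum_{k\ge1}k^{-1-4/p}\Big)^{1/2}\|w\|\le C\|w\|.$$

For the left side, the part of $b(w,w)$ with $|s|>K^2$ involves only outer cells, where $|I_k|\le Cm_k$. Thus (4) gives

$$c\|w\|^2\le b(w,w)\le b_K(w,w)+C\langle w,w\rangle_m.$$

It follows from (8) that $\|w\|\le C_1$, with $C_1$ independent of $K$.

Because $p>2$, the norm $\|\bar U\|_{L^2(0,k^2)}$ tends to infinity with $k$. Fix $k_0$ for which it exceeds $C_1+1$. For $K\ge k_0$, we get $\|f\|_{L^2(0,k_0^2)}\ge1$, and so $\|f\|_\infty\ge1/k_0$. With (7), this proves

$$\|(I+\widehat B)^{-1}g\|_\infty\ge cK^{2/p}\|g\|_\infty,\qquad g\ne0. \tag{9}$$

**Step 3: a regular hypergraph.** Replace each cell by a loose path of hyperedges of weight $\Lambda$. In such a path, consecutive hyperedges share one node and all other pairs are disjoint. Use $\ell$ hyperedges for an inner cell and $\ell K$ for every other cell, where $\ell$ is a large constant. Let $m_k$ be $\Delta$ times the number of nodes in the path.

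Since $r\ge3$, every path hyperedge has a node lying in no other. Assign the slots of a cell to such nodes, using a different path hyperedge for each slot. Turn each tuple $\pi$ into a hyperedge on its assigned nodes, with weight $|\pi|\Delta/\varepsilon$. All degrees are now $1$ or $2$.

Take copies of this hypergraph indexed by $\{1,\dots,r\}^\Delta$. For a node of degree $\Delta-i$, join its copies along all axis-parallel lines in the first $i$ directions, using hyperedges of weight $1$. The result is $r$-uniform and $\Delta$-regular. It has no repeated hyperedges and has $O(K^2)$ nodes.

A node in position $j$ of a tuple gives attention $a_j\varepsilon/\Delta$ to that hyperedge and divides the remainder equally. Since $a_j\le\kappa$, each share is at least $\varepsilon/\Delta$. All other nodes use uniform attention. Let $B_\Lambda$ be the operator (3) for this fixed attention.

Functions that agree on all copies form an invariant subspace, on which the line hyperedges contribute nothing. There, $B_\Lambda=B_0+\Lambda B_1$ with $B_0,B_1$ positive semidefinite. The kernel of $B_1$ consists of the functions that are constant on each path, and the compression of $B_0$ to this kernel is $\widehat B$.

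Regard $g$ as constant on each path. The vectors $f_\Lambda=(I+B_\Lambda)^{-1}g$ are bounded, and $\langle B_1f_\Lambda,f_\Lambda\rangle=O(1/\Lambda)$. Every limit point as $\Lambda\to\infty$ therefore lies in $\ker B_1$ and solves the compressed equation. So $f_\Lambda\to(I+\widehat B)^{-1}g$.

Fix a large $\Lambda$ and write $B=B_\Lambda$. Since $(I+B)^{-1}=\int_0^\infty e^{-t}e^{-tB}\,dt$, inequality (9) yields a time $t_*$ with

$$\|e^{-t_*B}g\|_\infty\ge cK^{2/p}\|g\|_\infty. \tag{10}$$

Restrict to a connected component on which the left side is attained. Then move the attention slightly toward uniform, so that every $a_{e,v}>\varepsilon/\Delta$. Inequality (10) persists with a smaller $c$.

**Step 4: realization by an MLP.** The hypergraph is regular, so $B$ is symmetric and the fixed-attention flow is $\mathbf X(t)=e^{-tB}\mathbf X(0)$. Let the first column of $\mathbf X(0)$ be $g$. Let the next three columns form a matrix $Y$, and set the others to zero.

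We claim that for almost every $Y$, the curves $t\mapsto(\mathbf X_v(t),\mathbf X_e(t))$ of distinct incidences are disjoint. For $(e,v)\ne(e',v')$, put

$$\xi=e^{-tB}\mathbf 1_v-e^{-t'B}\mathbf 1_{v'},\qquad \xi'=e^{-tB}\mathbf 1_e-e^{-t'B}\mathbf 1_{e'}.$$

An intersection requires $Y^\top\xi=Y^\top\xi'=0$.

The vectors $\xi$ and $\xi'$ never vanish together. Suppose $\xi=0$ and $t\ge t'$. Then $e^{-(t-t')B}\mathbf 1_v=\mathbf 1_{v'}$. Positive definiteness forces $v=v'$, and $B\mathbf 1_v\ne0$ then forces $t=t'$. Hence $e\neq e'$ and $\xi'\ne0$.

Where $\xi\ne0$, the equation $Y^\top\xi=0$ defines a smooth submanifold of codimension three in the variables $(Y,t,t')$. Its projection to the space of matrices $Y$ has measure zero. The same holds for $\xi'$, which proves the claim.

Fix such a $Y$, and take disjoint compact neighborhoods of the curves over $[0,t_*]$. On the neighborhood of $(e,v)$, prescribe the constant value $\sigma^{-1}(\log(a_{e,v}-\varepsilon/\Delta))$. In (2), these values reproduce the chosen attention exactly.

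One-hidden-layer networks with a continuous nonpolynomial activation approximate every continuous function uniformly on compact sets [13]. Choose an MLP close to the prescribed values. While the inputs remain in these neighborhoods, its attention is close to the fixed one. By Gronwall's inequality, the solution of (1) then stays close to $e^{-tB}\mathbf X(0)$. For a sufficiently accurate MLP, the inputs therefore never leave the neighborhoods before time $t_*$.

Thus (10) holds for the model (1)–(2), with a smaller $c$. The hypergraph has at most $CK^2$ nodes, and taking $K=\lfloor\sqrt{n/C}\rfloor$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

By Lemma 1(i), there is a pair $(x,a)$ with $Q_q(x,a)<0$. By continuity and homogeneity, we may assume that $a\in(1,\kappa)^r$ and that each $\nu_j=|x_j|^q$ is a positive integer. Put $U(y)=\operatorname{sgn}(y)|y|^{-1/q}$.

**Step 1: the construction.** For now, allow hyperedges to be tuples with repeated nodes, allow repeated tuples, and count degrees with multiplicity.

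Let $S$ be a large multiple of $\prod_j\nu_j$, and let $T$ be a large multiple of $r$. The nodes are *hubs* $i$ and *ports* $(s,j)$, where $i$ and $s$ are integers and

$$1\le|i|\le S/\min_j\nu_j,\qquad 1\le|s|\le S,\qquad 1\le j\le r.$$

There are three kinds of tuples:

1. For each $s$, the tuple $((s,1),\dots,(s,r))$.
2. For each port, $T$ copies of $((s,j),i,\dots,i)$, where $i=i(s,j)=\operatorname{sgn}(sx_j)\lceil|s|/\nu_j\rceil$.
3. Constant tuples $(v,\dots,v)$, used only to adjust degrees.

Put $D=T^2$. The first two kinds give degrees $O(T)$. These are congruent to $1$ modulo $r$ at ports and to $0$ at hubs. Using the third kind, give every port $(s,j)$ the same degree $D_j=D/a_j+O(1)$. Give every hub the same degree $D_0=D/a_1+O(1)$. For large $T$, all degrees lie in $[D/\kappa,D]$.

**Step 2: an approximate eigenfunction.** Use uniform attention, and multiply the form (3) by $D$. A tuple of the first kind contributes $L'=L_{a'}$, where $a'_j=D/D_j\to a_j$ as $T\to\infty$. The tuples of the second kind act as a link between $(s,j)$ and $i(s,j)$, with conductance

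$$\beta_j=T\Big[\frac{(r-1)^2}{r^2}\frac{D}{D_j}+\frac{r-1}{r^2}\frac{D}{D_0}\Big]\asymp T.$$

Tuples of the third kind contribute nothing.

For $\xi\in\mathbb R^r$, define $V(i)=U(i)$ on hubs and $V(s,j)=\xi_jU(s)$ on ports. Note that

$$U(i(s,j))=x_jU(s)+O(|s|^{-1-1/q}).$$

Let $\lambda=\mu/D^2$, and let $m_j=D_j/D$ for $0\le j\le r$. At a port,

$$D^2m_j\,((\lambda+B)V)(s,j)=U(s)\big[\mu m_j\xi_j+(L'\xi)_j+\beta_j(\xi_j-x_j)\big]+O(|s|^{-1-1/q}). \tag{11}$$

Call a hub *inner* if $|i|\le S/\max_j\nu_j$. An inner hub is linked to exactly $\nu_j$ ports with index $j$. At such a hub,

$$D^2m_0\,((\lambda+B)V)(i)=U(i)\Big[\mu m_0+\sum_j\frac{\nu_j}{x_j}\beta_j(x_j-\xi_j)\Big]+O(|i|^{-1-1/q}). \tag{12}$$

The error constants may depend on $T$ and $\xi$, but not on $S$.

For $\mu\ge0$, setting the brackets in (11) to zero gives a positive definite linear system for $\xi$. Its solution is continuous in $\mu$. It tends to $x$ as $T\to\infty$, uniformly for bounded $\mu$.

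For this solution, $\beta_j(x_j-\xi_j)=\mu m_j\xi_j+(L'\xi)_j$. Since $\nu_j/x_j=\psi_q(x_j)$, the bracket in (12) tends to

$$\mu\Big(\frac1{a_1}+\sum_j\frac{\nu_j}{a_j}\Big)+Q_q(x,a).$$

This is negative at $\mu=0$ and positive for large $\mu$. By the intermediate value theorem, we can fix $T$ and $\mu>0$, independently of $S$, so that all brackets vanish.

Consequently, $(\lambda+B)V=\lambda g+\rho$, where $g$ is supported on the hubs that are not inner, and

$$\|g\|_\infty\le CS^{-1/q},\qquad\|\rho\|_2\le C.$$

Since $B$ is positive semidefinite and the degrees are bounded, $\lambda(\lambda+B)^{-1}g$ differs from $V$ by $O(1)$ in $\ell^2$. But $\sum_{i\ge1}U(i)^2=\infty$. Restricting to a large fixed set of hubs, we obtain, for all large $S$,

$$\|\lambda(\lambda+B)^{-1}g\|_\infty\ge c\ge c'S^{1/q}\|g\|_\infty. \tag{13}$$

**Step 3: removing repetitions.** Fix an integer $F>2rD$, and replace each node $v$ by $\{v\}\times\mathbb Z_F$. At most $D$ tuples share any one multiset of nodes. Number them $k=1,2,\dots$. Replace the $k$th such tuple $(v_1,\dots,v_r)$ by the hyperedges

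$$\{(v_j,\ y+(j-1)k):1\le j\le r\},\qquad y\in\mathbb Z_F.$$

The second coordinates of a hyperedge are distinct, and they determine $k$ and $y$. We obtain an ordinary unweighted $r$-uniform hypergraph with $n=O(S)$ nodes and the same degrees. On functions that do not depend on the second coordinate, $B$ acts as before. So (13) still holds.

**Step 4: depth.** We have

$$\lambda(\lambda+B)^{-1}=\int_0^\infty\lambda e^{-\lambda t}e^{-tB}\,dt.$$

Energy decay gives $\|e^{-tB}g\|_\infty\le\sqrt{\kappa n}\,\|g\|_\infty$. Times beyond $\lambda^{-1}\log n$ therefore contribute at most $\sqrt{\kappa/n}\,\|g\|_\infty$. By (13), some earlier time has amplification at least $c\,n^{1/q}$.

For unit weights and $a_{e,v}\le1$, equation (3) gives $0\preceq B\preceq I$. So $I-hB$ is a contraction on $\ell^2(d_v)$. The same argument then applies to the convex combination

$$\lambda(\lambda+B)^{-1}=\sum_{k\ge0}\frac{h\lambda}{(1+h\lambda)^{k+1}}(I-hB)^k.$$

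Finally, restrict to a connected component on which the amplification occurs. Its size $n'$ satisfies $cn^{2/q}\le n'\le n$, by the energy bound. Hence $n'\to\infty$, and all assertions hold with $n'$ in place of $n$. ∎

## Appendix E. Proof of Corollary 5

The matrix $\mathbf G$ annihilates the null mode, and $\mathbf G^\top$ maps into its orthogonal complement. Therefore

$$\dot{\mathbf Z}=-\mathbf G^\top\mathbf A_\theta(\mathbf X)\mathbf G\mathbf Z+(\dot\gamma/\gamma)\mathbf Z .$$

So $z/\gamma$ solves $\dot f=-Bf$, with the attention evaluated along the HNRD trajectory. The proof of Theorem 2 applies to it.

For the second claim, take the initial channel from Theorem 4 and subtract its degree-weighted mean. This changes the channel at each time by at most $\|f(0)\|_\infty$, so the amplification remains at least $c\,n^{1/q}$ for large $n$. Set any other channels to zero, and rescale so that $\|\mathbf Z(0)\|_F^2=\tau$.

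The energy $E=\|\mathbf Z\|_F^2$ satisfies $\dot E=2E\tanh(\tau-E)$, so it remains equal to $\tau$. Thus $\dot\gamma/\gamma=R_\theta\ge0$ and $\gamma\ge1$. Since $z(t)=\gamma(t)e^{-tB}z(0)$, the lower bound follows. ∎
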